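# Bounding the Risk of Word Mover's Centroid Classifiers by Replacing One Sample at a Time

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The regularized word mover's distance centroid classifier (RWMD-CC) of Li, Ouyang and Li comes with a bound on the excess risk of its empirical risk minimizer. The published proof passes through five function classes and imports several contraction and transport inequalities. We give a direct proof from two short lemmas. The first uses one explicit transport plan to control how the loss responds to the softmax inputs. The second replaces the losses by random linear forms, one sample at a time. McDiarmid's inequality, the only result we quote, then completes the argument. The resulting bound implies the original one and has smaller constants.

## KEYWORDS

Regularized Word Mover's Distance; Centroid Classifier; Excess Risk; Rademacher Complexity

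## 1 INTRODUCTION

Two short texts on the same subject may have no word in common. The word mover's distance (WMD) [7] compares them anyway, by transporting the words of one onto those of the other. Li, Ouyang and Li [8] use a regularized version of it to learn one centroid per category, and they justify the resulting classifier by an excess risk bound [8, Theorem 3.1].

Their loss has several layers: a softmax, a regularized transport problem, a minimum over categories, a difference and a piecewise linear penalty. The proof in [8], which is the only one we know, removes these layers in turn and estimates a Rademacher complexity at each stage. It also passes to the unregularized distance in order to obtain a Lipschitz function.

Two choices make these stages unnecessary. First, we measure changes of the softmax inputs in the *maximum norm*. Only one coordinate then matters when two hypotheses are compared at a sample, so a single random sign does the work of a vector contraction theorem. Second, we allow an *additive error* in the Lipschitz estimate, so the regularized distance can be used throughout.

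Our contributions are the following:

- We prove Theorem 3.1 of [8] with no auxiliary loss class and no quoted symmetrization, contraction or transport inequality.
- With $L$ categories, the proof reduces the complexity term by a factor $32\sqrt L$ and the regularization term by a factor $16\sqrt{L^3}$.
- The proof applies to every nonnegative cost matrix and includes the word importance weights of the classifier.

## 2 PRELIMINARIES

### 2.1 Regularized Word Mover's Distance

Let $\Delta$ be the set of probability vectors on a vocabulary of $V$ words. Let $C$ be a nonnegative $V\times V$ cost matrix with largest entry $\|C\|_\infty$. For $p,q\in\Delta$, let $\Pi(p,q)$ be the set of *plans*, i.e., nonnegative matrices with row sums $p$ and column sums $q$. Given $\lambda>0$, the regularized WMD [3, 8] is

$$
W_c^\lambda(p,q)=\langle\gamma^*,C\rangle,\qquad
\gamma^*=\operatorname*{arg\,min}_{\gamma\in\Pi(p,q)}\Big\{\langle\gamma,C\rangle-\frac1\lambda H(\gamma)\Big\},
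\tag{1}
$$

where $H(\gamma)=-\sum_{ij}\gamma_{ij}\log\gamma_{ij}$. A plan is a probability distribution on $V^2$ points, so

$$
0\le H(\gamma)\le 2\log V,\qquad 0\le W_c^\lambda(p,q)\le\|C\|_\infty .
\tag{2}
$$

### 2.2 Rademacher Complexity

For i.i.d. documents $x_1,\dots,x_D$ and independent uniform signs $\sigma_d$, the Rademacher complexity of a class $\mathcal F$ of real functions is

$$
\mathfrak R_D(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1D\sum_{d=1}^D\sigma_df(x_d).
$$

For a class $\Theta^o$ of functions into $\mathbb R^V$, let $\Theta^o_v$ be the class of their $v$-th coordinates. In [8, Eq.37], $V$ times the complexity of $\Theta^o$ stands for the sum of the coordinate complexities. Accordingly, we set

$$
\mathfrak R_D(\Theta^o)=\frac1V\sum_{v=1}^V\mathfrak R_D(\Theta^o_v).
\tag{3}
$$

One could instead take the largest coordinate complexity, pool all coordinates into one class, or sum over coordinates with independent signs inside the supremum. Each of these quantities is at least Eq.3 (the last by Jensen's inequality), so our bound holds under those conventions too.

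As usual, suprema and minimizers are assumed measurable. Expectations over signs are taken first.

## 3 RISK BOUND FOR THE CENTROID CLASSIFIER

We now recall the learning problem of [8] and state the bound.

### 3.1 Formulation

A sample is a pair $z=(x,y)$ with $x\in\Delta$ and $y\in\{1,\dots,L\}$, where $L\ge2$. A hypothesis is a tuple $\mu=(\mu_1,\dots,\mu_L)\in(\Theta^o)^L$, so that $\mu(x)$ is an $L\times V$ matrix. Its centroids are $\theta_l=\mathfrak s(\mu_l(x))$, where $\mathfrak s$ is the softmax. Constant functions $\mu_l$ give ordinary centroids. All suprema and infima over hypotheses range over $(\Theta^o)^L$.

Words are reweighted by $g(x)=(\mathbf w\circ x)/(\mathbf w^\top x)$. Here $\circ$ is the entrywise product, and $\mathbf w\ge0$ is a fixed vector with $\mathbf w^\top x>0$ for the documents under consideration. The choice $\mathbf w=\mathbf 1$ gives the unweighted loss used in the appendix of [8].

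For a parameter $\eta\ge1$, the margin and the loss are

$$
\begin{aligned}
h_\mu(z)&=W_c^\lambda\big(g(x),g(\theta_y)\big)-\min_{l\ne y}W_c^\lambda\big(g(x),g(\theta_l)\big),\\
\ell_\mu(z)&=\max\{h_\mu(z),\,\eta h_\mu(z)\}.
\end{aligned}
\tag{4}
$$

This loss is written $\delta(h)h$ in [8]. By Eq.2, it takes values in $[-\|C\|_\infty,\ \eta\|C\|_\infty]$. For i.i.d. samples $S=(z_1,\dots,z_D)$, put

$$
R(\mu)=\mathbb E_z\,\ell_\mu(z),\qquad \hat R_S(\mu)=\frac1D\sum_{d=1}^D\ell_\mu(z_d).
$$

### 3.2 Generalization Error

**Theorem 3.1.** *Let $\hat\mu$ minimize $\hat R_S$, and let $0<\tau<1$. With probability at least $1-\tau$,*

$$
R(\hat\mu)\le\inf_\mu R(\mu)
+\eta\Big(8VL\|C\|_\infty\mathfrak R_D(\Theta^o)+\frac{4\log V}{\lambda}\Big)
+(\eta+1)\|C\|_\infty\sqrt{\frac{2\log(1/\tau)}{D}} .
\tag{5}
$$

The complete proof is in Appendix A.

**Remark.** Theorem 3.1 of [8] is Eq.5 with $256\sqrt{L^3}$ in place of $8L$ and $64\sqrt{L^3}$ in place of $4$. The terms concerned are nonnegative, so Eq.5 implies that theorem. Both statements concern the minimizer of the unpenalized empirical risk, with $\mathbf w$ held constant.

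## 4 RELATED WORK

We review the two lines of work from which our argument draws.

### 4.1 Learning with Transport Losses

Frogner et al. [5] bounded the excess risk of softmax predictors under the exact Wasserstein loss. Zhao and Zhou [13] treated the regularized loss by comparing it with the exact one. The proof in [8] combines these results with an analysis of prototype classifiers [12].

The plan in our Lemma A.1 adapts the rounding procedure of Altschuler, Weed and Rigollet [1, Algorithm 2], which shrinks a matrix and restores its marginals by a rank-one term. They also compare the regularized optimum with such a plan through the entropy bound in Eq.2. For softmax outputs, shrinking by a single scalar suffices.

### 4.2 Contraction Inequalities

Replacing one summand at a time, while treating the others as an arbitrary offset, is the method of Meir and Zhang [11]. Maurer [9] extended it to vector-valued classes and the Euclidean norm by means of Khintchine's inequality. Our Lemma A.2 is a variant of his argument. It incorporates the Jensen step of classical symmetrization, tolerates an additive error, and needs no Khintchine inequality because it uses the maximum norm.

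Foster and Rakhlin [4] proved a deeper contraction inequality for the maximum norm, with better dependence on the dimension. It involves worst-case complexities and logarithmic factors, whereas Eq.5 uses the expected complexity. Contraction lemmas for max-pooling appear in [6].

## 5 COMPARISON OF THE PROOFS

Table 1 shows what replaces each ingredient of the original proof.

**Table 1: Ingredients of the two proofs.**

| Task | Proof in [8] | This paper |
|---|---|---|
| Softmax and transport | Proposition B.10 of [5] | One plan (Eq.7) |
| Regularization | Lemma 2 and Theorem 4 of [13] | The same plan and Eq.2 |
| Reduction to $\Theta^o$ | Symmetrization, five function classes, Theorem 12 of [2], an estimate from [12], and two uses of [9] | One replacement step (Eq.8) |
| Excess risk | Lemma B.1 of [5] and McDiarmid's inequality | McDiarmid's inequality |

**Comparison with a single use of vector contraction.** One could shorten [8] by applying Maurer's inequality once to the whole loss. That route still needs a passage to the unregularized distance, a Lipschitz estimate for it, symmetrization and, within Maurer's theorem, Khintchine's inequality. Lemmas A.1 and A.2 replace all of these.

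**Comparison of the confidence terms.** In [8], Lemma A.1 calls for a two-sided uniform deviation bound, while Theorem A.3 supplies one side. A union bound would turn $\log(1/\tau)$ into $\log(2/\tau)$. We need only the upper tail of one random variable, which gives the stated $\log(1/\tau)$ directly.

## 6 CONCLUSION

The risk bound for RWMD-CC follows from two properties of its loss: it is bounded, and it is Lipschitz in the maximum norm up to an additive error. One transport plan establishes the second property, and one replacement step turns it into a complexity bound. This yields a shorter proof and smaller constants.

## A PROOF OF THE LEARNING BOUND

Throughout, $\|\cdot\|_\infty$ is the largest absolute entry of a matrix, and

$$
K=4\eta\|C\|_\infty,\qquad b=\frac{4\eta\log V}{\lambda}.
$$

**Lemma A.1.** *For all hypotheses $\mu,\nu$ and every sample $z=(x,y)$,*

$$
\ell_\mu(z)-\ell_\nu(z)\le K\|\mu(x)-\nu(x)\|_\infty+b .
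\tag{6}
$$

*Proof.* Put $\varepsilon=\|\mu(x)-\nu(x)\|_\infty$, $a=e^{-2\varepsilon}$ and $p=g(x)$. Fix a category $l$, and let $q$ and $q'$ be its reweighted centroids under $\mu$ and $\nu$. Thus

$$
q_v=\frac{\mathbf w_v\,e^{\mu_{lv}(x)}}{\sum_u\mathbf w_u\,e^{\mu_{lu}(x)}} .
$$

Passing from $\mu$ to $\nu$ multiplies each exponential by a factor in $[e^{-\varepsilon},e^{\varepsilon}]$. Hence $q'\ge aq$ entrywise.

Let $\gamma$ be the minimizer in Eq.1 for $(p,q)$, and set

$$
\gamma'=a\gamma+p\,(q'-aq)^\top .
\tag{7}
$$

The second summand is nonnegative, with row sums $(1-a)p$ and column sums $q'-aq$. Therefore $\gamma'\in\Pi(p,q')$, and

$$
\langle\gamma',C\rangle\le aW_c^\lambda(p,q)+(1-a)\|C\|_\infty\le W_c^\lambda(p,q)+2\varepsilon\|C\|_\infty .
$$

Compare the minimizer for $(p,q')$ with $\gamma'$ in Eq.1. Their entropies differ by at most $2\log V$, so

$$
W_c^\lambda(p,q')\le\langle\gamma',C\rangle+\frac{2\log V}{\lambda}
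\le W_c^\lambda(p,q)+2\varepsilon\|C\|_\infty+\frac{2\log V}{\lambda}.
$$

The same holds with $q$ and $q'$ exchanged. Each distance in Eq.4 thus changes by at most $2\varepsilon\|C\|_\infty+2\log V/\lambda$, and so does any minimum of them. The margin changes by at most twice this amount. Since $t\mapsto\max\{t,\eta t\}$ is $\eta$-Lipschitz, Eq.6 follows. □

**Lemma A.2.** $\ \mathbb E\sup_\mu\{R(\mu)-\hat R_S(\mu)\}\le 2KLV\,\mathfrak R_D(\Theta^o)+b.$

*Proof.* Let $z=(x,y)$ be a random sample, and let $\sigma$ be an independent $L\times V$ matrix of independent uniform signs. We first show that every real function $A$ of the hypothesis satisfies

$$
\mathbb E_z\sup_\mu\big\{A(\mu)+R(\mu)-\ell_\mu(z)\big\}
\le b+\mathbb E_z\mathbb E_\sigma\sup_\mu\big\{A(\mu)+2K\langle\sigma,\mu(x)\rangle\big\}.
\tag{8}
$$

Split $A$ into halves, then use $R(\mu)=\mathbb E_z\ell_\mu(z)$, and finally apply Eq.6. The left side of Eq.8 is at most

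$$
\begin{aligned}
&\sup_\mu\Big\{\frac{A(\mu)}2+R(\mu)\Big\}+\mathbb E_z\sup_\nu\Big\{\frac{A(\nu)}2-\ell_\nu(z)\Big\}\\
&\quad\le\mathbb E_z\sup_{\mu,\nu}\Big\{\frac{A(\mu)+A(\nu)}2+\ell_\mu(z)-\ell_\nu(z)\Big\}\\
&\quad\le b+\mathbb E_z\sup_{\mu,\nu}\Big\{\frac{A(\mu)+A(\nu)}2+K\|\mu(x)-\nu(x)\|_\infty\Big\}.
\end{aligned}
$$

Now fix $x,\mu,\nu$. Choose an entry $(l,v)$ and a sign $s$ with $s\,(\mu_{lv}(x)-\nu_{lv}(x))=\|\mu(x)-\nu(x)\|_\infty$. Define the random hypothesis $\rho$ to be $\mu$ if $\sigma_{lv}=s$, and $\nu$ otherwise. The other entries of $\sigma$ have mean zero and are independent of $\rho$, so

$$
\frac{A(\mu)+A(\nu)}2+K\|\mu(x)-\nu(x)\|_\infty
=\mathbb E_\sigma\big[A(\rho)+2K\langle\sigma,\rho(x)\rangle\big].
$$

The expression in brackets is at most the supremum on the right of Eq.8, which does not depend on the chosen pair. This proves Eq.8.

Next, take independent copies $\sigma_1,\dots,\sigma_D$ of $\sigma$, independent of $S$. For $0\le d\le D$, set

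$$
U_d=\mathbb E\sup_\mu\Big\{\sum_{i\le d}2K\langle\sigma_i,\mu(x_i)\rangle+\sum_{i>d}\big(R(\mu)-\ell_\mu(z_i)\big)\Big\}.
$$

These expectations exist in $(-\infty,\infty]$, since fixing one hypothesis shows that the average over signs is bounded below by a constant.

For $d\ge1$, condition on all $(z_i,\sigma_i)$ with $i\ne d$, and let $A$ be the sum of the terms with $i\ne d$. Then Eq.8 gives $U_{d-1}\le U_d+b$. Consequently,

$$
\mathbb E\sup_\mu\{R(\mu)-\hat R_S(\mu)\}=\frac{U_0}{D}\le b+\frac{U_D}{D}
\le b+2K\sum_{l=1}^L\sum_{v=1}^V\mathfrak R_D(\Theta^o_v),
$$

where the last step takes a separate supremum for each entry $(l,v)$. By Eq.3, this is the claim. □

We use the following classical form of concentration.

**Theorem A.3 (McDiarmid [10]).** *Suppose that a function $\Phi$ of $D$ independent random variables changes by at most $c$ whenever one argument is changed. Then, for $0<\tau<1$, the inequality $\Phi\le\mathbb E\Phi+c\sqrt{D\log(1/\tau)/2}$ holds with probability at least $1-\tau$.*

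*Proof of Theorem 3.1.* Define

$$
\Phi(S)=\sup_\mu\{R(\mu)-\hat R_S(\mu)\}+\inf_\mu\hat R_S(\mu).
$$

Since $\hat\mu$ attains the infimum, $R(\hat\mu)\le\Phi(S)$. Since $\mathbb E\inf_\mu\hat R_S(\mu)\le\inf_\mu R(\mu)$, Lemma A.2 gives

$$
\mathbb E\Phi\le\inf_\mu R(\mu)+2KLV\,\mathfrak R_D(\Theta^o)+b .
$$

Changing one sample moves every $\hat R_S(\mu)$ by at most $(\eta+1)\|C\|_\infty/D$, and hence moves $\Phi$ by at most $c=2(\eta+1)\|C\|_\infty/D$. By Theorem A.3, with probability at least $1-\tau$,

$$
R(\hat\mu)\le\inf_\mu R(\mu)+2KLV\,\mathfrak R_D(\Theta^o)+b+(\eta+1)\|C\|_\infty\sqrt{\frac{2\log(1/\tau)}{D}} .
$$

Substituting $K$ and $b$ gives Eq.5. □

## REFERENCES

[1] Jason Altschuler, Jonathan Weed, and Philippe Rigollet. 2017. Near-linear Time Approximation Algorithms for Optimal Transport via Sinkhorn Iteration. In *Neural Information Processing Systems*. arXiv:1705.09634.

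[2] Peter L. Bartlett and Shahar Mendelson. 2002. Rademacher and Gaussian Complexities: Risk Bounds and Structural Results. *Journal of Machine Learning Research* 3, 463–482.

[3] Marco Cuturi. 2013. Sinkhorn Distances: Lightspeed Computation of Optimal Transport. In *Neural Information Processing Systems*. 2292–2300.

[4] Dylan J. Foster and Alexander Rakhlin. 2019. $\ell_\infty$ Vector Contraction for Rademacher Complexity. arXiv:1911.06468.

[5] Charlie Frogner, Chiyuan Zhang, Hossein Mobahi, Mauricio Araya-Polo, and Tomaso Poggio. 2015. Learning with a Wasserstein Loss. In *Neural Information Processing Systems*. 2053–2061.

[6] Antoine Gonon, Nicolas Brisebarre, Elisa Riccietti, and Rémi Gribonval. 2023. A Path-norm Toolkit for Modern Networks: Consequences, Promises and Challenges. arXiv:2310.01225.

[7] Matt J. Kusner, Yu Sun, Nicholas I. Kolkin, and Kilian Q. Weinberger. 2015. From Word Embeddings to Document Distances. In *International Conference on Machine Learning*. 957–966.

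[8] Changchun Li, Jihong Ouyang, and Ximing Li. 2019. Classifying Extremely Short Texts by Exploiting Semantic Centroids in Word Mover's Distance Space. In *The World Wide Web Conference*. doi:10.1145/3308558.3313397.

[9] Andreas Maurer. 2016. A Vector-contraction Inequality for Rademacher Complexities. In *International Conference on Algorithmic Learning Theory*. 3–17.

[10] Colin McDiarmid. 1989. On the Method of Bounded Differences. In *Surveys in Combinatorics*. Cambridge University Press, 148–188.

[11] Ron Meir and Tong Zhang. 2003. Generalization Error Bounds for Bayesian Mixture Algorithms. *Journal of Machine Learning Research* 4, 839–860.

[12] Petra Schneider, Michael Biehl, and Barbara Hammer. 2009. Adaptive Relevance Matrices in Learning Vector Quantization. *Neural Computation* 21, 12, 3532–3561.

[13] Peng Zhao and Zhi-Hua Zhou. 2018. Label Distribution Learning by Optimal Transport. In *AAAI Conference on Artificial Intelligence*. 4506–4513.
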